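\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\Nn}{N_{\mathrm{non}}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{P}}}
\newcommand{\bn}[1]{\|#1\|_{\cB}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Normalized Nodes and a Short Proof of the A Priori Estimate for Networks with Shortcut Connections}
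\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a priori estimate of Li, Luo and Ma for ReLU networks with shortcut connections, which covers two-layer networks, ResNet and DenseNet. First, we divide every node of every network by its own weighted path norm. The resulting class $\cG$ lies in the convex hull of the signed coordinate functions and $\pm\frac13\sigma(\cG)$, so its Rademacher complexity is bounded by solving one linear inequality. Second, we approximate the target on the training sample itself, which confines the regularized minimizer to a ball of deterministic radius. The estimate obtained has smaller constants than the original one and holds for every positive regularization parameter.
\end{abstract}

\section{Introduction}

An error bound for a trained neural network is called \emph{a priori} when it involves the target function but not the trained weights. Such a bound identifies, before any training, a class of functions that can be learned without the curse of dimensionality. E, Ma and Wu~\cite{EMWu} proved one for two-layer networks and targets in the Barron space. E, Ma and Wang~\cite{EMWang} treated ResNet by means of a \emph{weighted path norm}, which charges a path a factor $3$ for each nonlinearity on it, and Li, Ma and Wu~\cite{LMW} allowed more general activations.

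Li, Luo and Ma~\cite{LLM} extended the estimate to a family of networks with shortcut connections that includes DenseNet. Their proof represents a network by the adjacency matrix of a directed acyclic graph (DAG), compares networks of different sizes, and decomposes each network into a linear part and activated subnetworks. It then bounds the Rademacher complexity by induction on the number of nodes, proves an a posteriori estimate by a union bound over all radii, and applies that estimate twice. Complexity bounds are also known for the unweighted path norm, on general DAGs~\cite{NTS,Gonon} and in layered function spaces~\cite{EW,NN}, but these grow with the depth.

In this paper, we prove the main theorem of~\cite{LLM} without those steps. The key is to work with a single class $\cG$, consisting of all nodes of all networks, each divided by its own weighted path norm. The forward pass then becomes a convex combination (Proposition~\ref{prop:hull}), and for $n$ samples in dimension $d$ this gives
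\[
\Rad_S(\cG)\le\sqrt{\frac{2\log(2d)}{n}}+\frac23\Rad_S(\cG).
\]
Depth and width never enter. The minimizer is then compared with an approximant built for the training sample, so only one ball of networks has to be considered.

Several ingredients come from earlier work. Rescaling nodes by their path norms appears in~\cite{NTS,Gonon}. Bounding one layer through its convex hull, at the price of a factor $2$, goes back to Bartlett and Mendelson~\cite{BM}, and iterated convex hulls define the spaces in~\cite{EW,NN}. The balance $\frac13+\frac23=1$ already drives the inductions in~\cite{EMWang,LLM}. Controlling the norm of a minimizer by comparison with an approximant is a device of E and Wojtowytsch~\cite[Theorem~3.15]{EW}, who use it for fully connected networks. Our approximation step is Maurey's sampling argument~\cite[Lemma~1]{Barron} followed by the stacking construction of~\cite{EMWang,LLM}. What we add is the inclusion with the same class on both sides, and the short route from it to the theorem.

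The paper is arranged as follows. Section~\ref{sec:prelim} fixes notation and lists the textbook facts that we use. Section~\ref{sec:dag} introduces normalized nodes. The theorems are stated in Section~\ref{sec:main}, and they are proved and applied to DenseNet in Section~\ref{sec:proofs}. Section~\ref{sec:concl} compares the proof with its predecessors.

\section{Preliminaries}\label{sec:prelim}

We write $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. The set of signed coordinate functions on $\Omega$ is $\cX=\{\pm x_1,\dots,\pm x_d\}$. For a class of functions $\cH$, we put $\sigma(\cH)=\{\sigma\circ h:h\in\cH\}$.

\subsection{Feedforward Neural Networks}

As in~\cite{LLM}, a \emph{network} is a DAG on nodes $1,\dots,N$ in which every edge $j\to i$ has $j<i$ and $i>d$. An edge is either \emph{linear}, with a fixed or trainable weight $w_{ij}$, or \emph{nonlinear}. Let $\mathrm{Lin}(i)$ and $\mathrm{Non}(i)$ be the sets of tails of the linear and nonlinear edges entering $i$. The nodes compute
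\begin{equation}\label{eq:h}
h_i(\vx)=x_i\quad(i\le d),\qquad
h_i=\sum_{j\in\mathrm{Lin}(i)}w_{ij}h_j+\sum_{j\in\mathrm{Non}(i)}\sigma(h_j)\quad(i>d).
\end{equation}
The output is $f(\cdot;\vth)=h_N$, where $\vth$ collects the trainable weights. The number of nonlinear edges is denoted by $\Nn$.

\subsection{Barron Space, Path Norm, and Rademacher Complexity}

\begin{defi}[Barron space]
For $f:\Omega\to\R$, let $\bn{f}$ be the infimum of $\E_\rho[|a|\,\|\vw\|_1]$ over all probability distributions $\rho$ of $(a,\vw)\in\R^{1+d}$ such that $f(\vx)=\E_\rho[a\sigma(\vw^\top\vx)]$ on $\Omega$. The Barron space is $\cB=\{f:\bn{f}<\infty\}$.
\end{defi}

\begin{defi}[Weighted path norm]\label{def:path}
Give a linear edge the cost $|w_{ij}|$, a nonlinear edge the cost $3$, and a directed path the product of the costs of its edges. Let $q_i$ be the total cost of all paths from the inputs $1,\dots,d$ to node $i$. The weighted path norm is $\pn{\vth}=q_N$.
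\end{defi}

Sorting paths by their last edge gives
\begin{equation}\label{eq:q}
q_i=1\quad(i\le d),\qquad
q_i=\sum_{j\in\mathrm{Lin}(i)}|w_{ij}|q_j+\sum_{j\in\mathrm{Non}(i)}3q_j\quad(i>d).
\end{equation}

\begin{defi}[Rademacher complexity]
For $S=(\vx_1,\dots,\vx_n)\in\Omega^n$ and independent uniform signs $\tau_1,\dots,\tau_n$, write $\langle\tau,h\rangle=\sum_{s=1}^n\tau_sh(\vx_s)$ and $\Rad_S(\cH)=\frac1n\E\sup_{h\in\cH}\langle\tau,h\rangle$.
\end{defi}

We use three textbook facts, which are also the ones used in~\cite{EMWang,LLM}.
\begin{itemize}
\item[(F1)] $\Rad_S(\cX)\le\sqrt{2\log(2d)/n}$ \cite[Lemma~26.11]{SB}.
\item[(F2)] If $\phi_1,\dots,\phi_n:\R\to\R$ are $1$-Lipschitz, then $\frac1n\E\sup_{h\in\cH}\sum_s\tau_s\phi_s(h(\vx_s))\le\Rad_S(\cH)$ \cite[Lemma~26.9]{SB}.
\item[(F3)] Suppose that the functions in $\cH$ take values in $[0,\frac12]$ and that $\Rad_S(\cH)\le r$ for all $S\in\Omega^n$. With probability at least $1-\delta$ over an i.i.d.\ sample from a distribution $\cD$,
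\[
\sup_{h\in\cH}\Big(\E_{\cD}h-\frac1n\sum_{s=1}^nh(\vx_s)\Big)\le2r+\frac12\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
The same statement holds for the opposite difference. These are \cite[Theorem~3.3]{MRT} for the classes $2\cH$ and $1-2\cH$.
\end{itemize}

\section{Nonlinear Weighted DAG and Normalized Nodes}\label{sec:dag}

Comparing \eqref{eq:h} with \eqref{eq:q} node by node shows that $|h_i|\le q_i$ on $\Omega$.

\begin{defi}[Normalized nodes]
Put $g_i=h_i/q_i$ if $q_i>0$, and $g_i=0$ otherwise. Let $\cG$ consist of the zero function and the functions $g_i$, for all nodes of all networks with $d$ inputs.
\end{defi}

Thus $h_i=q_ig_i$ and $|g_i|\le1$ in all cases. The next proposition is all that we need to know about a general DAG.

\begin{prop}\label{prop:hull}
$\cG\subseteq\cK:=\conv\big(\cX\cup\tfrac13\sigma(\cG)\cup-\tfrac13\sigma(\cG)\big)$.
\end{prop}

\begin{proof}
The set $\cK$ is convex and symmetric, and it contains $0$ and the inputs $g_1,\dots,g_d$. Fix a network and a node $i>d$ with $q_i>0$, and suppose that $g_j\in\cK$ for all $j<i$. Since $\sigma(q_jg_j)=q_j\sigma(g_j)$, dividing \eqref{eq:h} by $q_i$ gives
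\[
g_i=\sum_{j\in\mathrm{Lin}(i)}\frac{|w_{ij}|q_j}{q_i}\cdot\sgn(w_{ij})g_j
+\sum_{j\in\mathrm{Non}(i)}\frac{3q_j}{q_i}\cdot\frac{\sigma(g_j)}{3}.
\]
By \eqref{eq:q} this is a convex combination of elements of $\cK$, so $g_i\in\cK$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Setup}

Let $f^*:\Omega\to[0,1]$ be the target, and let $S=(\vx_1,\dots,\vx_n)$ be drawn i.i.d.\ from a distribution $\cD$ on $\Omega$. With $T(t)=\min\{\max\{t,0\},1\}$, the loss and the empirical and population risks are
\begin{gather*}
\ell(\vx,\vth)=\tfrac12\big(T(f(\vx;\vth))-f^*(\vx)\big)^2,\\
R_S(\vth)=\frac1n\sum_{s=1}^n\ell(\vx_s,\vth),\qquad
R_\cD(\vth)=\E_{\vx\sim\cD}\,\ell(\vx,\vth).
\end{gather*}
These are continuous in $\vth$, so suprema over $\vth$ reduce to countable ones and are measurable. Since $f^*$ takes values in $[0,1]$, the truncation $T$ never increases the error. We abbreviate
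\[
\kappa=6\sqrt{2\log(2d)}.
\]

\subsection{Main Theorems}

\begin{assump}[Shortcut connections]\label{as:short}
The network is either the two-layer network $\bm{u}^\top\sigma(\bm{V}\vx)$ of width $\Nn$, or it has the form
\[
\vh^{[0]}=\bm{V}\vx,\qquad
\vh^{[l]}=\bm{S}^{[l]}\vh^{[l-1]}+\bm{U}^{[l]}\sigma(\bm{W}^{[l]}\vh^{[l-1]}),\qquad
f(\vx;\vth)=\bm{u}^\top\vh^{[L]},
\]
where $l=1,\dots,L$. Here $\vh^{[l]}\in\R^{d_l}$ with $d<d_0\le\dots\le d_L$, and $\bm{W}^{[l]}$ has $p_l\ge1$ rows, so that $\Nn=\sum_lp_l$. The matrix $\bm{S}^{[l]}$ is a fixed row permutation of the $d_l\times d_{l-1}$ matrix $\binom{\bm{I}}{\bm{0}}$. The entries of $\bm{V},\bm{W}^{[l]},\bm{U}^{[l]},\bm{u}$ are trainable, except that when $d_l>d_{l-1}$ we allow $\bm{U}^{[l]}$ to be frozen at zero in the rows where $\bm{S}^{[l]}$ is nonzero.
\end{assump}

This is \cite[Assumption~2]{LLM} written as a recursion, without its requirement $p_l\ge d+1$. The frozen rows account for the concatenation in DenseNet.

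\begin{thm}[Approximation error]\label{thm:approx}
Let Assumption~\ref{as:short} hold and let $f^*\in\cB$. For every probability measure $\mu$ on $\Omega$ and every $b>\bn{f^*}$, there is $\tilde\vth$ with
\[
\pn{\tilde\vth}\le3b,\qquad
\int\tfrac12\big(f(\vx;\tilde\vth)-f^*(\vx)\big)^2\,\mu(d\vx)\le\frac{b^2}{2\Nn}.
\]
\end{thm}

\begin{thm}[A posteriori estimate]\label{thm:post}
Fix any architecture and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\vth$ satisfies
\[
|R_\cD(\vth)-R_S(\vth)|\le(\pn{\vth}+1)\frac{\kappa+\frac1{2\sqrt2}}{\sqrt n}+\frac12\sqrt{\frac{\log(\pi^2/(3\delta))}{2n}}.
\]
\end{thm}

\begin{thm}[A priori estimate]\label{thm:prior}
Let Assumption~\ref{as:short} hold, and let $f^*\in\cB$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\vth_{S,\lambda}$ of
\[
J_{S,\lambda}(\vth)=R_S(\vth)+\frac{\lambda}{\sqrt n}\pn{\vth}
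\]
satisfies
\begin{equation}\label{eq:main}
R_\cD(\vth_{S,\lambda})\le\Big(1+\frac\kappa\lambda\Big)\Big(\frac{\bn{f^*}^2}{2\Nn}+\frac{3\lambda\bn{f^*}}{\sqrt n}\Big)+\frac12\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
In particular, if $\lambda\ge c_0\sqrt{\log(2d)}$ with $c_0>0$, then up to a constant depending only on $c_0$,
\[
R_\cD(\vth_{S,\lambda})\lesssim\frac{\bn{f^*}^2}{\Nn}+\frac{\lambda\bn{f^*}+\sqrt{\log(1/\delta)}}{\sqrt n}.
\]
\end{thm}

\begin{rmk}
Theorem~\ref{thm:prior} contains the main theorem \cite[Theorem~3]{LLM}, which has $\lambda(\bn{f^*}+1)$ in place of $\lambda\bn{f^*}$. The proof there takes $\lambda\ge\kappa+\frac1{2\sqrt2}$. In that range the right side of \eqref{eq:main} is at most
\[
\frac{\bn{f^*}^2}{\Nn}+\frac{3(\lambda+\kappa)\bn{f^*}}{\sqrt n}+\frac12\sqrt{\frac{\log(1/\delta)}{2n}},
\]
which improves each constant of the explicit bound reached in that proof. Theorem~\ref{thm:approx} with $\mu=\cD$ and $b=\sqrt3\,\bn{f^*}$ gives \cite[Theorem~1]{LLM}, the case $\bn{f^*}=0$ being trivial. Theorem~\ref{thm:post} is \cite[Theorem~2]{LLM}. We include it for completeness and do not use it.
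\end{rmk}

\section{Proof of Theorems and Applications}\label{sec:proofs}

\subsection{Approximation Error}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Write $M=\Nn$, and choose $\rho$ representing $f^*$ with $\beta:=\E_\rho[|a|\,\|\vw\|_1]\le b$. If $\beta=0$, then $f^*=0$ and we take $\tilde\vth=\bm{0}$. Otherwise draw $(a_k,\vw_k)$, $k=1,\dots,M$, independently from the probability measure $\beta^{-1}|a|\,\|\vw\|_1\,\rho(da,d\vw)$, and set
\[
F(\vx)=\sum_{k=1}^Mc_k\sigma(\bm{v}_k^\top\vx),\qquad c_k=\frac{\beta\sgn(a_k)}{M},\qquad\bm{v}_k=\frac{\vw_k}{\|\vw_k\|_1}.
\]
For each $\vx\in\Omega$, the value $F(\vx)$ is the average of $M$ independent variables with mean $f^*(\vx)$ and modulus at most $\beta$. Hence $\E\int(F-f^*)^2d\mu\le\beta^2/M$, and we fix an outcome with $\int(F-f^*)^2d\mu\le\beta^2/M$. As a two-layer network, $F$ has weighted path norm $3\sum_k|c_k|\,\|\bm{v}_k\|_1=3\beta$. This settles the two-layer case.

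In the deep case, relabel the coordinates of $\vh^{[1]},\dots,\vh^{[L]}$ in turn so that every $\bm{S}^{[l]}$ equals $\binom{\bm{I}}{\bm{0}}$. The last row of each $\bm{U}^{[l]}$ is then trainable. Split the indices $k$ into groups of sizes $p_1,\dots,p_L$. Use the vectors $(\bm{v}_k^\top,\bm{0})$ of group $l$ as the rows of $\bm{W}^{[l]}$, put the corresponding $c_k$ in the last row of $\bm{U}^{[l]}$, and set the other rows of $\bm{U}^{[l]}$ to zero. Take $\bm{V}=\binom{\bm{I}}{\bm{0}}$, and let $\bm{u}$ consist of $d$ zeros followed by ones.

Since $d_l>d$, the first $d$ coordinates of every $\vh^{[l]}$ equal $\vx$, and block $l$ adds the terms of group $l$ to the sum of the remaining coordinates. The output is therefore $F$. A path of nonzero cost crosses exactly one nonlinearity $k$ and is determined by $k$ and its input node $j$. Its cost is $3|c_k|\,|(\bm{v}_k)_j|$, so again $\pn{\tilde\vth}=3\beta$.
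\end{proof}

\subsection{Rademacher Complexity}

\begin{thm}\label{thm:rad}
For $Q\ge0$, let $\cH_Q$ be the set of outputs of all networks with $d$ inputs and weighted path norm at most $Q$. Then $\Rad_S(\cH_Q)\le3Q\sqrt{2\log(2d)/n}$ for every $S\in\Omega^n$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:hull}, the supremum of the linear functional $\langle\tau,\cdot\rangle$ over $\cG$ is at most the largest of its suprema over $\cX$, $\frac13\sigma(\cG)$ and $-\frac13\sigma(\cG)$. All three are nonnegative, because $\cX=-\cX$ and $0\in\sigma(\cG)$, so the largest is at most their sum. Take expectations. Since $-\tau$ has the same law as $\tau$, facts (F1) and (F2) give
\[
\Rad_S(\cG)\le\Rad_S(\cX)+\frac23\Rad_S(\sigma(\cG))\le\sqrt{\frac{2\log(2d)}{n}}+\frac23\Rad_S(\cG).
\]
As $\Rad_S(\cG)\le1$ is finite, it is at most $3\sqrt{2\log(2d)/n}$. Finally, every element of $\cH_Q$ equals $q_Ng_N$ with $0\le q_N\le Q$ and $g_N\in\cG$, and $0\in\cG$. Hence $\Rad_S(\cH_Q)\le Q\Rad_S(\cG)$.
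\end{proof}

\subsection{A Posteriori and A Priori Estimates}

For $y\in[0,1]$, the map $t\mapsto\frac12(T(t)-y)^2$ is $1$-Lipschitz with values in $[0,\frac12]$. By (F2), (F3) and Theorem~\ref{thm:rad}, for each fixed $Q\ge0$ we have, with probability at least $1-\delta$,
\begin{equation}\label{eq:ball}
\sup_{\pn{\vth}\le Q}\big(R_\cD(\vth)-R_S(\vth)\big)\le\frac{\kappa Q}{\sqrt n}+\frac12\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
The same statement holds for $R_S-R_\cD$.

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Apply both versions of \eqref{eq:ball} for $Q=1,2,\dots$, each with failure probability $3\delta/(\pi^2Q^2)$. These probabilities add up to $\delta$. Given $\vth$, take $Q=\lfloor\pn{\vth}\rfloor+1$ and use $\sqrt{\log(\pi^2Q^2/(3\delta))}\le Q+\sqrt{\log(\pi^2/(3\delta))}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
For any sample $S$, apply Theorem~\ref{thm:approx} with $\mu$ the empirical measure of $S$. Comparing the minimizer with $\tilde\vth$ and letting $b\downarrow\bn{f^*}$, we get
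\[
R_S(\vth_{S,\lambda})+\frac{\lambda}{\sqrt n}\pn{\vth_{S,\lambda}}\le\varepsilon:=\frac{\bn{f^*}^2}{2\Nn}+\frac{3\lambda\bn{f^*}}{\sqrt n}.
\]
Thus $R_S(\vth_{S,\lambda})\le\varepsilon$ and $\pn{\vth_{S,\lambda}}\le Q:=\sqrt n\,\varepsilon/\lambda$. This radius does not depend on $S$, so \eqref{eq:ball} applies. With probability at least $1-\delta$, it gives
\[
R_\cD(\vth_{S,\lambda})\le\varepsilon+\frac{\kappa}{\lambda}\,\varepsilon+\frac12\sqrt{\frac{\log(1/\delta)}{2n}},
\]
which is \eqref{eq:main}. The last assertion follows from $\kappa/\lambda\le6\sqrt2/c_0$.
\end{proof}

\subsection{Applications to DenseNet}

In the DenseNet of~\cite{LLM}, the state $\vh^{[0]}=\bm{V}\vx$ has $k_0>d$ coordinates. Block $l$ has $lm$ nonlinear units, and it appends $k\ge1$ trainable linear combinations of them to the state.

\begin{cor}[A priori estimate for DenseNet]
Let $f^*\in\cB$, $\lambda\ge c_0\sqrt{\log(2d)}$ with $c_0>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer of $J_{S,\lambda}$ for DenseNet satisfies
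\[
R_\cD(\vth_{S,\lambda})\lesssim\frac{\bn{f^*}^2}{L^2m}+\frac{\lambda\bn{f^*}+\sqrt{\log(1/\delta)}}{\sqrt n}.
\]
\end{cor}

\begin{proof}
Assumption~\ref{as:short} holds with $d_l=k_0+lk$, $p_l=lm$, $\bm{S}^{[l]}=\binom{\bm{I}}{\bm{0}}$, and the first $d_{l-1}$ rows of $\bm{U}^{[l]}$ frozen at zero. Apply Theorem~\ref{thm:prior} with $\Nn=mL(L+1)/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The a priori estimate follows from one convex combination, one linear inequality for a Rademacher complexity, and one comparison on the training sample.

Proposition~\ref{prop:hull} replaces the matrix formulas for the path norm, the nesting lemma and the decomposition lemma of \cite[Proposition~1, Lemmas~1 and~2]{LLM}, as well as the corresponding lemmas for ResNet in~\cite{EMWang}. Because the same class appears on both sides of the inclusion, the induction on Rademacher complexities in those papers also disappears. Their a posteriori estimate, its union bound and the subsequent splitting of the risk are replaced by a single use of \eqref{eq:ball}. No stronger tool is brought in to pay for this: we quote only (F1)--(F3), and the two-layer approximation theorem that both papers import is proved here.

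Li, Luo and Ma remark that the weight $3$ need not be optimal, and they report that a later version of~\cite{EMWang} lowers it to $2$. Appendix~\ref{app}, which is not used above, deduces from the same inclusion that any weight larger than $1$ suffices.

\begin{thebibliography}{99}

\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{BM} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem{EMWang} W.~E, C.~Ma, and Q.~Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154, 2019.

\bibitem{EMWu} W.~E, C.~Ma, and L.~Wu. A priori estimates of the population risk for two-layer neural networks. arXiv:1810.06397, 2018.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. arXiv:2007.15623, 2020.

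\bibitem{GRS} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem{Gonon} A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. In \emph{ICLR}, 2024. arXiv:2310.01225.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LLM} Y.~Li, T.~Luo, and C.~Ma. Nonlinear weighted directed acyclic graph and a priori estimates for neural networks. arXiv:2103.16355, 2021.

\bibitem{LMW} Z.~Li, C.~Ma, and L.~Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132, 2020.

\bibitem{MRT} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}, second edition. MIT Press, 2018.

\bibitem{NN} J.~Nakhleh and R.~D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

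\bibitem{NTS} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\end{thebibliography}

\appendix
\section{Other Weights for the Nonlinear Edges}\label{app}

We combine Proposition~\ref{prop:hull} with exponential moments, a technique introduced for networks by Golowich, Rakhlin and Shamir~\cite{GRS}.

\begin{prop}
Replace the cost $3$ in Definition~\ref{def:path} by any $c>1$, and put $\Lambda=\max\{\log(4d),\frac{c}{c-1}\log4\}$. Then $\Rad_S(\cH_Q)\le Q\sqrt{2\Lambda/n}$. Moreover, \eqref{eq:main} holds with $c\lambda$ in place of $3\lambda$ and with $\kappa=2\sqrt{2\Lambda}$.
\end{prop}

\begin{proof}
Section~\ref{sec:dag} and Theorem~\ref{thm:approx} hold verbatim with $c$ in place of $3$. Put
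\[
Z(\tau)=\sup_{g\in\cG}\langle\tau,g\rangle,\qquad Y(\tau)=\sup_{g\in\cG}\langle\tau,\sigma(g)\rangle.
\]
Fix $t>0$ and let $\Psi=\E e^{tZ}$, which is finite. By Proposition~\ref{prop:hull},
\[
e^{tZ(\tau)}\le\sum_{h\in\cX}e^{t\langle\tau,h\rangle}+e^{tY(\tau)/c}+e^{tY(-\tau)/c}.
\]
Each of the $2d$ terms of the sum has expectation at most $(\cosh t)^n\le e^{nt^2/2}$. Since $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$ and $\cG$ is bounded, the contraction inequality \cite[(4.20)]{LT} gives $\E\Phi(Y)\le\E\Phi(Z)$ for every convex increasing $\Phi$. With Jensen's inequality, this yields $\E e^{tY/c}\le\E e^{tZ/c}\le\Psi^{1/c}$. Therefore
\[
\Psi\le2d\,e^{nt^2/2}+2\Psi^{1/c}.
\]
One of the two terms on the right is at least $\Psi/2$, so $\Psi\le4d\,e^{nt^2/2}$ or $\Psi\le4^{c/(c-1)}$. In either case $t\,\E Z\le\log\Psi\le\Lambda+nt^2/2$. Taking $t=\sqrt{2\Lambda/n}$ gives $\Rad_S(\cG)\le\sqrt{2\Lambda/n}$. The passage to $\cH_Q$ and the proof of Theorem~\ref{thm:prior} are unchanged.
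\end{proof}

\end{document}
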